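\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{On the Exponential Advantage of Sex\\ in Rugged Fitness Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textit{``We do not even in the least know the final cause of sexuality.''}
\flushright ---Charles Darwin, 1862
\end{quote}

\begin{abstract}
Under sexual reproduction, genes update their allele frequencies by the multiplicative weights update algorithm (MWUA). Meir and Parkes extended this correspondence, and objected that it promises no more fitness than an arbitrary Nash equilibrium. We prove that the mechanism nevertheless yields a stretched-exponential advantage over asexual reproduction.

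The setting is standard: a finite Wright--Fisher population with $k$ genes, under weak selection, on a rough Mount Fuji landscape (an additive trend plus independent Gaussian terms). The random terms are a vanishing perturbation, yet they create exponentially many Nash equilibria, almost all of them poor. A sexual population of polynomial size, with a suitable mutation rate, obtains a $1-o(1)$ fraction of the optimal fitness gain in polynomial time. An asexual population with the same random start obtains an $o(1)$ fraction for $\exp(k^{\Omega(1)})$ generations. This lower bound holds for every mutation rate, and for every population size from the drift threshold up to $\exp(k^{\Omega(1)})$.
\end{abstract}

\section{Introduction}

Chastain, Livnat, Papadimitriou and Vazirani~\cite{CLPV} proposed an algorithmic account of sex. Genes are players in a game whose common payoff is fitness. Under weak selection each gene revises its mixed strategy by MWUA, an algorithm with strong performance guarantees.

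Meir and Parkes~\cite{MP} extended the correspondence to correlated populations and arbitrary selection. They also questioned what it explains. The guarantee obtained from MWUA is low regret, and a population resting on the worst local peak already has no regret. There is a second difficulty. An infinite asexual population also runs MWUA, over whole genotypes, and it finds the global peak if all genotypes are present.

An algorithmic explanation of sex therefore has to compare finite populations. It should show that sex reaches high fitness where most equilibria are poor, and that asexual reproduction cannot do the same by adjusting its mutation rate or population size. The landscape should be one that biologists already use. We prove such a statement.

\subsection{Our Contribution}

In the rough Mount Fuji model~\cite{Aita,NSK}, each of $k$ genes contributes $\pm c$ to log-fitness, and each genotype receives an independent Gaussian term of standard deviation $\sigma$. We take $k^{\epsilon}\le\sigma/c\le k^{1/2-\epsilon}$. Up to the factors $k^\epsilon$, this is the whole range in which the random term dominates single mutations while the trend determines the optimal fitness. Our main result, Theorem~\ref{th:main}, has two parts.
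\begin{itemize}
\item With sex, the population is nearly optimal after $O(c^{-1}\log^2k)$ generations. It suffices that the recombination rate $r$ is large compared with the selection strength $s=ck$, so sex may even be rare.
\item Without sex, no individual obtains a constant fraction of the optimal gain within $\exp(k^{\epsilon/300})$ generations. This holds for any mutation rate and any population size between $1/c$ and $\exp(k^{\epsilon/300})$.
\end{itemize}
Both parts concern the exact stochastic process. We assume neither linkage equilibrium nor that mutations fix one at a time.

The first part uses the potential function from the regret analysis of MWUA. The second is the main technical contribution. An asexual population can leave a peak by drift, cross valleys, or mutate so fast that no peak holds it. We must exclude all of these routes and their combinations.

\subsection{Related Work}

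In the infinite model with two genes at linkage equilibrium, Mehta, Panageas and Piliouras~\cite{MPP} proved generic convergence to a pure equilibrium. With linkage disequilibrium and three or more genes, cycles and chaos can occur~\cite{Weissman}. Neither result compares sexual and asexual fitness.

That sex favors alleles which do well on average, while asexual selection favors whole genotypes, is the theme of mixability theory~\cite{LPDF} and of Neher and Shraiman~\cite{NS}. Edhan, Hellman and Sherill-Rofe~\cite{EHS} argued that finite sexual populations benefit from continual resampling of genotypes. Rigorous advantages are known for additive fitness in infinite populations~\cite{LM}, for evolvability, where the speedup is polynomial~\cite{Kanade}, and for genetic algorithms on functions designed to require crossover, where it is exponential~\cite{JW}. On small rough Mount Fuji landscapes, simulations by Nowak et al.~\cite{NNSK} found the advantage of sex to be transitory.

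The closest theorem is due to Friedrich, K\"otzing, Neumann and Radhakrishnan~\cite{FKNR}, following work on resampled noise~\cite{FKKS}. On landscapes of the same type, they show that the compact genetic algorithm succeeds, while local search and the $(1+1)$ evolutionary algorithm get stuck. The former stores a product distribution in place of a population. The latter keep a single genotype and never accept a loss of fitness. Lengler, Schiller and Sieberling~\cite{LSS} prove related lower bounds for the elitist $(1+\lambda)$ algorithm, and show that its non-elitist variant overcomes sparse ruggedness without recombination.

We take from these papers, and from work on adaptive walks~\cite{PSNK}, the idea that successive peaks become higher in their random term faster than they advance along the trend. Our task is to prove this for a non-elitist population, uniformly in the mutation rate.

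\section{Definitions}

\subsection{Population dynamics}

A genotype is a vector $g\in\{-1,1\}^k$, with fitness $w(g)>0$. Each generation has $N$ individuals, and $\bar w_t$ is the mean fitness of generation $t$. The members of generation $t+1$ are produced independently as follows.
\begin{enumerate}
\item With probability $1-2r$, copy one parent, chosen with probability proportional to fitness. Otherwise choose two parents independently in this way, and take each gene from one of them by a fair coin.
\item Flip each gene independently with probability $u$.
\end{enumerate}
Here $r,u\in[0,1/2]$. For $u=0$ and $N\to\infty$ this is the multi-locus SR dynamics of~\cite{MP}. The \emph{asexual} dynamics is the case $r=0$.

\subsection{Landscapes and games}

Let $X(g)=\sum_jg_j$. The landscape is
\[
\log w(g)=cX(g)+\sigma\xi_g,\qquad c=s/k,
\]
where the $\xi_g$ are independent standard Gaussians, drawn once. We fix $\epsilon\in(0,1/4]$, let $k\to\infty$, and assume
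\begin{equation}\label{eq:regime}
1/k\le s\le 1/100,\qquad k^\epsilon\le\sigma/c\le k^{1/2-\epsilon}.
\end{equation}
Generation $0$ is independent of $\xi$. With probability $1-o(1)$ all $|\xi_g|$ are at most $2\sqrt k$, and then
\begin{equation}\label{eq:small}
|\log w(g)-cX(g)|\le 2sk^{-\epsilon}\qquad\text{for all }g.
\end{equation}

The pure Nash equilibria of the game among the genes are the local maxima of $w$. As in the experiments of~\cite{MP}, the \emph{quality} of a fitness value $v$ is $(v-1)/(\max_gw(g)-1)$.

\subsection{Multiplicative updates}

Let $x_j$ be the frequency of allele $+1$ at gene $j$. If $\sigma=0$ and genes are independent, MWUA multiplies the odds of this allele by $e^{2c}$. Thus
\begin{equation}\label{eq:mwu}
x_j\mapsto x_j+2cx_j(1-x_j)+O(c^2).
\end{equation}
Its regret analysis uses the potential $\Phi=\sum_j\log(1/x_j)$.

\subsection{The visited part of the landscape}

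Put
\[
M=k^{\epsilon/150},\qquad T=\lfloor e^{\sqrt M}\rfloor .
\]
On the random landscape we consider $N\le T$ and generations $0,\dots,T$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(M)}$. All such bounds below are uniform. We therefore take unions over individuals, time intervals and polynomially many parameter values without comment.

The neighbors of $g$ form two sets, according to whether $X$ rises or falls. Call $g$ \emph{typical} if, for both sets $\Gamma$ and all real $z$,
\[
\bigl|\#\{h\in\Gamma:\xi_h\le z\}-|\Gamma|\Pr(\xi\le z)\bigr|\le k^{2/3}.
\]

\begin{lemma}\label{lem:typical}
For any $r$ and $u$, w.o.p.\ every genotype $g$ that occurs is typical and has $|\xi_g|\le M$.
\end{lemma}
\begin{proof}
A fixed $g$ fails with probability at most $4e^{-2k^{1/3}}+2e^{-M^2/2}$. Here we use the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}: the empirical distribution function of $n$ independent samples has uniform error above $a$ with probability at most $2e^{-2na^2}$.

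Failure depends only on the noise in the ball of radius one around $g$. The process does not use that noise before entering the ball, so entering is independent of failure. At most $(k+1)N(T+1)$ balls are entered. Now sum over $g$.
\end{proof}

We may therefore clip every $\xi_g$ to $[-M,M]$, since the original and clipped processes can be coupled to agree w.o.p. Clipping preserves typicality.

\section{Analysis of the Sexual Dynamics}

The sexual population tolerates any sufficiently small perturbation of the trend, random or not. The first step of the proof is a version of quasi-linkage equilibrium~\cite{Nagylaki}. Mutation plays the role of weight sharing in online learning~\cite{HW}.

\begin{proposition}\label{pr:sex}
There is an absolute constant $C$ with the following property. Let $s\ge1/k$, $s/r\le\beta\le1/100$, $u=\beta c$ and $N\ge u^{-5}$. Let $w$ be any landscape with $|\log w-cX|\le\beta c\sqrt k$. From any initial population, with probability $1-e^{-\Omega(k)}$, the mean of $X$ is at least $(1-C\beta\log(1/\beta))k$ whenever $Cc^{-1}\log^2k\le t\le e^{k/2}$.
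\end{proposition}
\begin{proof}
A generation transforms the genotype distribution by selection, recombination, mutation and sampling. By Hoeffding's inequality, we may assume that sampling always changes the mean of each $g_j$ and each $g_jg_l$ by at most $u^2$. Then $x_j\in[u/2,1-u/2]$ for $t\ge1$.

\emph{Linkage disequilibrium.} Write the covariance matrix of $g$ as $V+D$, where $V$ is diagonal with entries $v_j=4x_j(1-x_j)$. Let $d$ be the least number with $-dV\preceq D\preceq dV$. Always $d\le k$.

Selection reweights the distribution by $\rho=w/\bar w\in[e^{-4s},e^{4s}]$. This changes every variance by a factor in the same range, so $d$ becomes at most $e^{8s}(1+d)-1$. Recombination keeps $V$ and multiplies $D$ by $1-r$. Mutation increases $V$ and multiplies $D$ by $(1-2u)^2$, leaving $v_j\ge3u$. Sampling changes each covariance by at most $3u^2$. Since $ku\le s$,
\[
d_{t+1}\le\frac{(1-r)(e^{8s}(1+d_t)-1)+s}{1-u}\le(1-r/2)d_t+10s.
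\]
Hence $d_t\le21\beta$ after $O(r^{-1}\log k)$ generations. Consider any later generation.

\emph{Selection is close to MWUA.} Put $f=\rho-cX$. By the mean value theorem,
\[
|f(g)-f(g')|\le5sc\,|X(g)-X(g')|+3\beta c\sqrt k .
\]
As $\operatorname{Var}X\le2k$, the standard deviation of $f$ is $O(u\sqrt k)$. Selection changes the mean of $g$ by $\Cov(g,\rho)=cV\mathbf 1+e$, where $e=cD\mathbf 1+\Cov(g,f)$. We have $\|V^{-1/2}D\mathbf 1\|\le d\sqrt k$ and $\|V^{-1/2}\Cov(g,f)\|^2\le(1+d)\operatorname{Var}f$. The frequencies after selection therefore satisfy
\[
x_j^S=x_j+2cx_j(1-x_j)+e_j/2,\qquad\sum_je_j^2/v_j=O(u^2k).
\]
This is~\eqref{eq:mwu} with a controlled error.

\emph{The potential.} Since $v_j\le4x_j$,
\[
\frac{|e_j|}{2x_j}\le\frac{|e_j|}{\sqrt{v_jx_j}}\le\frac u{8x_j}+\frac{2e_j^2}{uv_j}.
\]
Let $a_j=x_j^S/x_j-1$. Then $|a_j|\le5s$ and $\sum a_j^2\le8c^2k+(4/u)\sum e_j^2/v_j=O(uk)$. Using $\log(1+a)\ge a-a^2$,
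\[
\sum_j\log\frac{x_j^S}{x_j}\ge2c\sum_j(1-x_j)-\frac u8\sum_j\frac1{x_j}-O(uk).
\]
Mutation multiplies $x_j^S$ by $1+u/x_j^S-2u$. Because $x_j^S\le1.1x_j$ and $u/x_j\le2$, this adds at least $u/(2x_j)-O(u)$ to its logarithm. Sampling loses $O(u)$. Thus
\[
\Phi_t-\Phi_{t+1}\ge c\sum_j\Bigl(2(1-x_j)+\frac\beta{4x_j}\Bigr)-O(uk)\ge\frac{c\,\Phi_t}{2\log(1/\beta)}-O(\beta ck).
\]
The last inequality is checked separately for $x_j\ge1/2$, for $\beta^2\le x_j<1/2$, and for $x_j<\beta^2$. Since $\Phi\le k\log(2/u)$, after $O(c^{-1}\log^2k)$ generations we have $\Phi=O(k\beta\log(1/\beta))$, and this bound persists. Finally, the mean of $k-X$ is $2\sum(1-x_j)\le2\Phi$.
\end{proof}

\section{Analysis of the Asexual Dynamics}

\begin{theorem}\label{th:asex}
Assume~\eqref{eq:regime} and fix $\delta\in(0,1/4]$. Let $r=0$, $u\in[0,1/2]$ and $1/c\le N\le T$. Suppose that $X\le\delta k$ throughout generation $0$. With probability $1-O(1/M)$, no individual of generations $0,\dots,T$ has $X\ge2\delta k$. The implied constant depends only on $\epsilon$ and $\delta$.
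\end{theorem}

The plan is to examine a strip of genotypes just below $X=2\delta k$. A lineage that keeps mutating there is pushed back, because most mutations lower $X$. It can resist only by resting on genotypes with a large random term. Each such genotype has a reasonable chance of raising the fitness that later ones must match, and this limits their total number. Too few of them are found to carry a lineage across the strip.

\subsection{Lineages and families}

The noise is clipped to $[-M,M]$ throughout. Our assumptions give
\begin{equation}\label{eq:scales}
k\ge M^{600},\qquad\sigma\le M^{-300},\qquad c/\sigma\le M^{-150},\qquad\sigma N\ge M^{150}.
\end{equation}
Put $x_*=2\delta k$. Multiplying $w$ by a constant, we write
\[
w=e^{\sigma y},\qquad y(g)=\xi_g+(c/\sigma)(X(g)-x_*).
\]
Any two fitness values differ by a factor of at most $2$. Let $T_*$ be the first generation containing an individual with $X\ge x_*$, or $T$ if there is none. Before $T_*$, every individual has $y\le\xi\le M$.

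Let $e^{-\theta}=(1-u)^k$ be the probability of a birth without mutation, so $ku\le\theta\le2ku$. Put $K=\theta/\sigma$ and $\kappa=\delta/4$. If $X(g)\ge\delta k$, then
\begin{equation}\label{eq:push}
\frac1k\sum_je^{-2\kappa g_j}=\cosh2\kappa-\frac{X(g)}k\sinh2\kappa\le1-\frac{\delta^2}3 .
\end{equation}

A \emph{lineage} is a sequence of individuals, each a child of the previous one. Its \emph{length} is its number of births, and its \emph{gain} is its last value of $X$ minus its first. The \emph{family} of an individual consists of that individual and its descendants. We write $\avg{\cdot}_t$ for the average over its members in generation $t$. Given the past and the size of the family in generation $t+1$, those members are independent, and each chooses its parent within the family in proportion to fitness.

For a function $\varphi\ge0$ on lineages, let $Q\varphi$ be its expected value after one further birth. The fitness of a lineage means that of its last individual.

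\begin{lemma}\label{lem:fm}
Suppose $wQ\varphi\le\lambda\varphi$. W.o.p., every lineage $L$ from an individual $a$ of generation $t_1$ to generation $t_2$ satisfies
\[
\varphi(L)\le e^M\varphi(a)\prod_{t_1\le t<t_2}\frac\lambda{W_t}.
\]
This holds both with $W_t=\bar w_t$ and with $W_t=\avg w_t$, the mean fitness of the family of $a$.
\end{lemma}
\begin{proof}
Consider the lineages from $a$ to generation $t$. In the first case take the sum of $\varphi$ over them. In the second take its average, or zero after extinction. Multiplied by $\prod_{t_1\le t'<t}(W_{t'}/\lambda)$, either quantity is a nonnegative supermartingale. Apply Markov's inequality and $N\le e^{\sqrt M}$.
\end{proof}

\begin{lemma}\label{lem:speed}
W.o.p., for every $\ell\le1/(8c)$, each lineage of length at most $\ell$ has at most $m(\ell)=2M+4(\theta+\sigma M)\ell$ mutations.
\end{lemma}
\begin{proof}
Let $\varphi$ be $e^{\text{number of mutations}}$ divided by the product of the fitnesses of all but the last individual. Then $wQ\varphi\le e^{2\theta}\varphi$. Let $m$ be the largest number of mutations on a lineage of length at most $\ell$ from $a$. During this time, log-fitnesses in the family differ by at most $2\sigma M+4cm$. Lemma~\ref{lem:fm} gives $m\le M+\ell(2\theta+2\sigma M+4cm)$, and $4c\ell\le1/2$.
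\end{proof}

\subsection{Frequent mutation}

We first prove Theorem~\ref{th:asex} when $K\ge M^2$. By~\eqref{eq:push}, $Qe^{\kappa X}\le e^{-\delta^2\theta/6}e^{\kappa X}$ wherever $X\ge\delta k$. Let $\varphi$ be $e^{\kappa X}$ divided by the same product of fitnesses as above, and set it to zero on lineages that visit $\{X<\delta k\}$.

Put $\ell_1=\lceil M^2/\theta\rceil$. Then $c\ell_1=o(1)$ and $2\sigma M+4c\,m(\ell_1)=o(\theta)$. By Lemmas~\ref{lem:fm} and~\ref{lem:speed}, w.o.p.\ a lineage of length $\ell\le\ell_1$ inside $\{X\ge\delta k\}$ gains at most
\[
(M-\delta^2\theta\ell/7)/\kappa .
\]
This is negative for $\ell=\ell_1$. Cutting longer lineages into blocks, we see that none gains more than $M/\kappa$ while it stays in this set.

By Hoeffding's inequality, w.o.p.\ every child has $X\le(1-2u)X(\text{parent})+\sqrt{kM}$. A lineage therefore enters the set with $X\le\delta k+\sqrt{kM}$, and cannot reach $x_*$.

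\emph{From now on $K<M^2$.}

\subsection{Traps and takeovers}

Set
\[
\eta=M^{-1},\quad\zeta=M^{-60},\quad\tau=\lceil\sigma^{-1}M^{-3}\rceil,\quad K_0=\sqrt{\log M},\quad\tilde K=\max(K,K_0).
\]
The \emph{age} of an individual is the number of consecutive mutation-free births that end its ancestry. It is zero in generation $0$. An individual is \emph{old} if its age is at least $\tau$, and \emph{$(z,\alpha)$-trapped} if it is old and has $y>z-\alpha$.

Put $\lambda_z=e^{\sigma z-\theta}$. Give an individual with $X<x_*$ the weight
\[
\psi=\begin{cases}1/(z-\max(y,-M))&\text{if }y\le z-\alpha,\\ 2\sigma(2\tau-\text{age})_+&\text{if }y>z-\alpha,\end{cases}
\]
and put $\psi=0$ if $X\ge x_*$. The first line is modeled on the equilibrium of Kingman's house-of-cards model~\cite{Kingman}. The second accounts for brief visits to fit genotypes.

Call $(z,\alpha)$ \emph{admissible} if $\tilde K+5/\tilde K\le z\le2M^2$ and $\alpha\in\{\eta,\zeta\}$. In both cases of the next lemma, $\psi\le1/\alpha$. Also $\psi\ge M^{-3}$ for an untrapped individual with $X<x_*$, and for its unmutated children.

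\begin{lemma}\label{lem:weight}
Consider an individual with a typical genotype and $X<x_*$.
\begin{enumerate}
\item[(a)] Let $(z,\alpha)$ be admissible. Then $wQ\psi\le\lambda_z(\psi+2\sigma)$. If the individual is untrapped, then $wQ\psi\le\lambda_z(\psi-\sigma M^{-4})$.
\item[(b)] Let $K\ge K_0$ and $(z,\alpha)=(K-\eta,\eta)$. If the individual is untrapped and $X\ge\delta k$, then $wQ(e^{\kappa X}\psi)\le e^{-\sigma\eta}e^{\kappa X}\psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $Z_t$ be the sum over generation $t$ of a fixed function of genotype and age with values in $[0,B]$. Let $\mu_t$ be the conditional mean of $Z_{t+1}$, and let $n\ge M^2$. W.o.p., on every interval of $\ell$ generations in which $\mu_t\ge Bn$,
\[
\Bigl|\sum_t\log(Z_{t+1}/\mu_t)\Bigr|\le1+5M\ell/n .
\]
\end{lemma}

Both lemmas are proved in the appendix.

Let $Y_t(z)$ be the number of individuals of generation $t$ with $y>z$, and put $N_0=N/M^5$. An interval is \emph{$(z,\alpha)$-quiet} if each of its generations has at most $N_0$ trapped individuals. The next lemma says that a sufficiently large group with $y>z$ spreads during quiet intervals.

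\begin{lemma}\label{lem:take}
Let $(z,\alpha)$ be admissible and $n\ge3M^2$. W.o.p.\ the following hold for all intervals $I=[t_1,t_2)$ with $t_2\le T_*$, where $\ell=t_2-t_1$ and $G=\sum_{t\in I}\log(\lambda_z/\bar w_t)$.
\begin{enumerate}
\item[(a)] If $I$ is quiet, then $G\ge\sigma\alpha M^{-4}\ell/3-\log(M^4/\alpha)$.
\item[(b)] If $Y_t(z)\ge n$ on $I$, then $\log(Y_{t_2}(z)/Y_{t_1}(z))\ge G-1-15M\ell/n$.
\item[(c)] If $I$ is quiet and $Y_{t_1}(z)\ge M^{11}/(\sigma\alpha^2)$, then
\[
Y_{t_2}(z)\ge\alpha M^{-5}\,Y_{t_1}(z)\exp(\sigma\alpha M^{-5}\ell).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z_t\le N/\alpha$ be the total weight of generation $t$. For $t\in I$, Lemma~\ref{lem:weight}(a) gives
\[
\bar w_t\mu_t\le\lambda_z(Z_t-\sigma M^{-4}N/2)\le\lambda_zZ_t(1-\sigma\alpha M^{-4}/2).
\]
Counting unmutated children of untrapped individuals gives $\mu_t\ge N/(3M^3)$. Apply Lemma~\ref{lem:conc} with $B=1/\alpha$, both to $I$ and to its last step. We obtain
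\[
\log\frac\alpha{23M^3}\le\log\frac{Z_{t_2}}{Z_{t_1}}\le G-\frac{\sigma\alpha\ell}{2M^4}+1+\frac{15M^4\ell}{\alpha N}.
\]
The claim follows from~\eqref{eq:scales}.

(b) Counting unmutated children, the conditional mean of $Y_{t+1}(z)$ is at least $Y_t(z)\lambda_z/\bar w_t$, and also at least $Y_t(z)/3$. Apply Lemma~\ref{lem:conc}.

(c) Induct on $\ell$. The earlier bounds give $Y_t(z)\ge M^6/(\sigma\alpha)$ on $I$. Combine (a) with (b) for this value of $n$.
\end{proof}

\subsection{Few traps are found}

Put $n_0=M^{13}/\sigma$. For $0\le i\le\lceil M^2\rceil$ define
\[
z_i=\tilde K+5/\tilde K+(i+2)\eta,\qquad T_i=T_*\wedge\min\{t:Y_t(z_i)\ge n_0\},
\]
and put $T_{-1}=0$. \emph{Phase $i$} is the interval $[T_{i-1},T_i)$, which may be empty. The last $z_i$ exceeds $M$, so the phases partition $[0,T_*)$.

The \emph{strip} consists of the genotypes with $x_*-R\le X<x_*$, where $R=M^{125}$. There $|y-\xi|\le M^{-25}$. A genotype $h$ is a \emph{candidate} for phase $i\ge1$ if $y(h)>z_i-3\eta$. It is a candidate for phase $0$ if it lies in the strip and either $K<K_0$ or $y(h)>K-2\eta$.

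Many candidates may appear briefly and be lost by drift, so we count only those that become numerous. Put $J=\tau^2/M^4$. Let $t_h$ be the first time at which the total number of individuals of genotype $h$, over all generations so far, reaches $J$. Define
\[
H=\{h:\text{for some }i,\ h\text{ is a candidate for phase }i\text{ and }t_h<T_i\}.
\]
The threshold $J$ is small enough that every old candidate has passed it. It is also small enough that the history up to $t_h$ reveals almost nothing about $\xi_h$. The next two lemmas use these two properties. The first is proved in the appendix.

\begin{lemma}\label{lem:old}
W.o.p., whenever an old individual lives in phase $i$ and its genotype is a candidate for that phase, the genotype belongs to $H$.
\end{lemma}

\begin{lemma}\label{lem:count}
$\E|H|=O(M^{49})$.
\end{lemma}
\begin{proof}
Fix $i$. We show that its expected contribution is $O(M^{47})$. Call $h$ a \emph{record} if $y(h)>z_i+\eta$.

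\emph{Step 1: records have few carriers.} Define $T'$ like $T_i$, with $2n_0$ in place of $n_0$. Put $n_t=Y_t(z_i+\eta)$ and $a_t=\lambda_{z_i+\eta}/\bar w_t$. Given the past, $n_{t+1}$ is binomial, with mean $\mu_t\ge\max(a_t,1/3)\,n_t$.

Let $A_0=1$ and $A_{t+1}=\min(1,A_ta_t)$. The interval $[0,T')$ is $(z_i+\eta,\eta)$-quiet. By Lemma~\ref{lem:take}(a), w.o.p.\ $A_t\ge M^{-5}$ for all $t\le T'$. Let $T''$ be the earlier of $T'$ and the first $t$ with $A_{t+1}<M^{-5}$ or $\mu_t>4n_0$. This is a stopping time. By Chernoff bounds, w.o.p.\ $T''\ge T'-1$, and $n_{T''}\le8n_0$ if $T''>0$.

For $t<T''$, the process $Z_t=n_t/A_t$ has nonnegative drift and conditional variance at least $n_t/6$. Hence
\[
\E\sum_{t<T''}n_t\le6\,\E[Z_{T''}^2-Z_0^2]=O(M^{10}n_0^2).
\]
Exceptional events contribute $o(1)$, because all these quantities are at most $e^{O(\sqrt M)}$. One further generation before $T'$ adds at most $2n_0$. Since $J\ge\sigma^{-2}M^{-10}$, we get $\E\sum_{t<T'}n_t=O(M^{46}J)$.

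\emph{Step 2: few records become numerous.} Let $B_h$ be the event that $t_h<T_*$ and that, in each generation $t\le t_h$, fewer than $n_0$ individuals \emph{of genotypes other than $h$} have $y>z_i$. It contains the event $t_h<T_i$. It is determined by the history up to $t_h$ and the noise at genotypes other than $h$.

Suppose $h$ is a record and $B_h$ occurs. If $t_h<T'$, then $h$ contributes at least $J$ to $\sum_{t<T'}n_t$. Otherwise $h$ is carried by a strict majority of the individuals with $y>z_i$ at time $T'$, and at most one genotype has this property. Therefore
\begin{equation}\label{eq:records}
\sum_h\Pr(B_h,\ h\text{ is a record})=O(M^{46}).
\end{equation}

\emph{Step 3: $B_h$ barely depends on $\xi_h$.} Fix the noise at all other genotypes, and let $P_v$ be the law of the process when $\xi_h=v$. The probability $p_h$ that $h$ ever occurs does not depend on $v$. For $v,v'\in[-M,M]$, put $\Delta=\sigma(v-v')$, and let $\Lambda=dP_v/dP_{v'}$ on the history up to $t_h\wedge T$.

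Consider a birth whose parent has genotype $h$ with $P_v$-probability $\pi$. It multiplies $\Lambda$ by $e^{\Delta\chi}(1-\pi+\pi e^{-\Delta})$, where $\chi$ indicates such a parent. The $M$th moment of this factor is
\[
(1-\pi+\pi e^{M\Delta})(1-\pi+\pi e^{-\Delta})^M\le\exp(2\pi M^2\Delta^2).
\]
The sum of $\pi$ over the relevant births is at most $2J$, and $4JM^2\Delta^2\le1$. So $\E_v[\Lambda^M;\ h\text{ occurs}]\le e\,p_h$. By Markov's inequality,
\begin{equation}\label{eq:lr}
P_v(B_h)\le e\,P_{v'}(B_h)+e^{1-M}p_h .
\end{equation}

\emph{Step 4: candidates are often records.} We may assume $X(h)<x_*$, and that $h$ is in the strip if $i=0$. We claim that
\begin{equation}\label{eq:tail}
\Pr(h\text{ is a candidate})\le\max\{e^{-M},\ M\Pr(h\text{ is a record})\}.
\end{equation}
If $i=0$ and $K<K_0$, then $\xi_h>K_0+1$ makes $h$ a record, and this has probability at least $1/M$.

Otherwise the two events are $\xi_h>a$ and $\xi_h>a+d$, with $a>0$. For $i\ge1$ we have $d=4\eta$. For $i=0$ we have $d=5/K+5\eta$ and $a\le K+1$. If $a>M/2$, the first bound in~\eqref{eq:tail} applies. If not, the ratio of the two probabilities is at most $e^{d(a+d+1)}=O(1)$, since the Gaussian hazard rate at $x\ge0$ is at most $x+1$.

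Now average~\eqref{eq:lr} over candidate values $v$ and record values $v'$, or use $P_v(B_h)\le p_h$ when the first bound in~\eqref{eq:tail} applies. This gives
\[
\Pr(B_h,\ h\text{ is a candidate})\le eM\Pr(B_h,\ h\text{ is a record})+e^{1-M}\Pr(h\text{ occurs}).
\]
Sum over $h$, using~\eqref{eq:records} and the fact that at most $N(T+1)$ genotypes occur.
\end{proof}

\subsection{Little progress is made between traps}

\begin{lemma}\label{lem:late}
W.o.p., if $|H|\le M^{50}$, then every lineage that lies within a phase $i\ge1$ and avoids $H$ has gain $O(M^{69})$.
\end{lemma}
\begin{proof}
Consider the disjoint bands $(z-\zeta,z]$, where $z=z_{i-1}-\eta-j\zeta$ and $0\le j<\lfloor\eta/\zeta\rfloor$. There are more than $|H|$ of them. Choose one that contains no value $y(h)$ with $h\in H$. The pair $(z,\zeta)$ is admissible. By Lemma~\ref{lem:old}, every $(z,\zeta)$-trapped individual of phase $i$ has its genotype in $H$, and hence has $y>z$. Two things follow. Our lineage contains no trapped individual, and any interval of the phase on which $Y_t(z)\le N_0$ is $(z,\zeta)$-quiet.

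The phase starts with $Y(z_{i-1})\ge n_0$. It remains $(z_{i-1},\eta)$-quiet while $Y(z_{i-1}-\eta)\le N_0$. By Lemma~\ref{lem:take}(c) and $N\le e^{\sqrt M}$, this lasts fewer than $M^7/\sigma$ generations. Within that time either the phase ends, or we reach a time $t_1$ with $Y_{t_1}(z)>N_0$.

Suppose $Y(z)$ later falls to $N_0$ or below. By Lemma~\ref{lem:conc} it lands above $N_0/23\ge M^{11}/(\sigma\zeta^2)$. Lemma~\ref{lem:take}(c) then applies until it exceeds $N_0$ again. Thus, for the rest of the phase,
\[
Y_t(z)\ge\zeta M^{-5}N_0/23\ge M^{79}/\sigma .
\]
By Lemma~\ref{lem:take}(b), any $\ell$ consecutive generations in $[t_1,T_i)$ satisfy
\[
\sum_t\log(\lambda_z/\bar w_t)\le\log N+1+\sigma M^{-77}\ell .
\]

Let $\varphi=\psi$ on lineages whose individuals are all typical, untrapped and below $x_*$, and let $\varphi=0$ on others. Lemma~\ref{lem:weight}(a) gives $wQ\varphi\le\lambda_z(1-\sigma M^{-64})\varphi$. By Lemma~\ref{lem:fm}, such a lineage of length $\ell$ in $[t_1,T_i)$ satisfies
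\[
M^{-3}\le e^M\zeta^{-1}\exp\bigl(\log N+1+\sigma M^{-77}\ell-\sigma M^{-64}\ell\bigr).
\]
So $\ell\le M^{66}/\sigma$. Including the time before $t_1$, our lineage has length at most $M^{67}/\sigma$. Lemma~\ref{lem:speed} now bounds its gain.
\end{proof}

In phase $0$ there need not be a trap that keeps $\bar w_t$ high. We compare a lineage with its own family instead.

\begin{lemma}\label{lem:early}
W.o.p., every lineage that lies within phase $0$, stays in the strip and avoids $H$ has gain at most $2M^{12}$.
\end{lemma}
\begin{proof}
Suppose $K<K_0$. By Lemma~\ref{lem:old} the lineage has no old individual, so it mutates at least once in every $\tau$ births. Over $\ell=\lceil3M\rceil\tau$ births it would have at least $3M$ mutations, whereas $m(\ell)=2M+o(1)$. It is therefore shorter than $\ell$, and gains at most $6M$.

Now suppose $K\ge K_0$, so that $\theta\ge\sigma$. By Lemma~\ref{lem:old} the lineage has no $(K-\eta,\eta)$-trapped individual. Put $\ell_2=\lceil M^{10}\rceil\lceil1/\theta\rceil$. Then $c\ell_2=o(1)$ and $m(\ell_2)\le M^{12}$. It suffices to show that every such lineage of length exactly $\ell_2$ has negative gain.

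Follow the family of its first individual, and put $Z_t=\avg\xi_t$. Let $b_t$ be the conditional mean of $Z_{t+1}-Z_t$, given also that the family survives this step. We stop if the family dies, or if a member is atypical or has accumulated more than $M^{12}$ mutations. The last two events w.o.p.\ do not occur.

Within the family, $\log w$ equals $\sigma\xi$ plus a constant, up to $O(cM^{12})$. Reweighting by $e^{\sigma\xi}$ raises the mean of $\xi$ by an amount between $0$ and $O(\sigma M^2)$. The remaining factor changes it by $O(cM^{13})$. Typicality and $\E\xi=0$ give
\[
Q\xi=(1-\theta)\xi+O(\theta Mk^{-1/3}+\theta^2M).
\]
Consequently
\[
b_t\ge-\theta Z_t-\theta M^{-3},\qquad|b_t|=O(\theta M^2).
\]

The differences $Z_{t+1}-Z_t-b_t$, set to zero at extinction and after stopping, are martingale increments. Since $|Z_t|\le M$, their sum over a block of $\lceil1/\theta\rceil$ steps is $O(M^2)$. Apply Azuma's inequality to the $\lceil M^{10}\rceil$ blocks. W.o.p.\ the total is at least $-O(M^{7.5})$. If the family survives, then
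\[
2M\ge-\theta\sum_tZ_t-\theta\ell_2M^{-3}-O(M^{7.5}),
\]
so the time average of $Z_t$ is at least $-M^{-2}$. By Jensen's inequality,
\[
\sum_t\log\avg w_t\ge\sigma\sum_t\bigl(Z_t-(c/\sigma)(R+2M^{12})\bigr)\ge-\sigma\eta\ell_2/2 .
\]

Apply Lemma~\ref{lem:fm} with the family mean and $\varphi=e^{\kappa X}\psi$, restricted to typical untrapped lineages in the strip. By Lemma~\ref{lem:weight}(b),
\[
\kappa\cdot\text{gain}\le M+4\log M-\sigma\eta\ell_2/2 .
\]
This is negative, because $\sigma\eta\ell_2\ge M^9/K\ge M^7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:asex}]
Only $K<M^2$ remains. By Lemma~\ref{lem:count}, $|H|\le M^{50}$ with probability $1-O(1/M)$. Assume this and all the w.o.p.\ events above.

Suppose an individual of generation $T_*$ has $X\ge x_*$. Its ancestral lineage starts below the strip. By Lemma~\ref{lem:speed}, it changes $X$ by at most $6M$ per birth. Mark the values $X(h)$ for $h\in H$, and the values of $X$ on this lineage at the times $T_i$. There are at most $2M^{50}$ marks, so $[x_*-R,x_*)$ contains an unmarked interval of length $M^{74}$.

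In crossing this interval, the lineage has a segment inside it with gain at least $M^{74}-12M$. The segment stays in the strip, avoids $H$, and lies within a single phase. This contradicts Lemma~\ref{lem:late} or Lemma~\ref{lem:early}.
\end{proof}

\section{Fitness and Equilibrium}

We can now compare the two modes of reproduction on the same landscape, from the same start.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:regime}, and recall that $T=\lfloor\exp(k^{\epsilon/300})\rfloor$. Let generation $0$ consist of independent uniform genotypes, or of copies of one uniform genotype.
\begin{enumerate}
\item[(a)] Let $s/r\to0$, $k^{11}\le N\le T$ and $u=c\max(s/r,k^{-\epsilon/2})$. With probability $1-o(1)$, the mean fitness has quality $1-o(1)$ in every generation from $C(k/s)\log^2k$ to $T$.
\item[(b)] Let $r=0$, and take any $u\in[0,1/2]$ and $k/s\le N\le T$. With probability $1-o(1)$, every individual up to generation $T$ has quality at most $o(1)$. The bounds are uniform in $u$ and $N$.
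\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:small}, the optimal log-fitness is $(1+o(1))s$.

(a) Put $\beta=\max(s/r,k^{-\epsilon/2})$. Then $u^{-5}\le k^{11}$, and the clipped noise contributes at most $\sigma M\le\beta c\sqrt k$. Proposition~\ref{pr:sex}, Lemma~\ref{lem:typical} and Jensen's inequality give $\log\bar w_t\ge(1-o(1))s$.

(b) For fixed $\delta$, generation $0$ has $X\le\delta k$ except with probability $Ne^{-\delta^2k/2}$. By Theorem~\ref{th:asex} and~\eqref{eq:small}, all qualities are at most $2\delta+o(1)$. Now let $\delta$ tend to zero sufficiently slowly.
\end{proof}

Part (a) could not be deduced from convergence to an equilibrium.

\begin{proposition}
Assume~\eqref{eq:regime} and fix $\delta\in(0,1)$. With probability $1-o(1)$, the game has at least $2^k/k^6$ pure Nash equilibria, and all but an $e^{-\Omega(k)}$ fraction of them have quality at most $\delta+o(1)$.
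\end{proposition}
\begin{proof}
Choose greedily at least $2^k/k^2$ genotypes at mutual distance at least three. Since $2c<\sigma$, such a genotype is a local maximum if its noise exceeds $2\sqrt{\log k}+1$ and that of each neighbor is below $2\sqrt{\log k}$. These events are independent, and each has probability at least $k^{-3}$. This gives the count. At most $2^ke^{-\delta^2k/2}$ genotypes have $X>\delta k$, and~\eqref{eq:small} bounds the quality of the others.
\end{proof}

\section{Discussion}

\paragraph{What does MWUA guarantee?}
The objection of Meir and Parkes stands in the worst case: without mutation, a population can remain on any local peak. Proposition~\ref{pr:sex} shows what happens once mutation keeps every allele present. Up to a controlled error, the genes run MWUA on the \emph{trend} of the landscape, and low regret with respect to an additive trend implies near-optimal fitness. The error is governed by $s/r$, the ratio that Meir and Parkes singled out.

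\paragraph{Why can mutation not replace sex?}
To ignore the random term of a genotype, a lineage must leave that genotype quickly. Mutation achieves this only by also eroding the good alleles it has collected. Recombination breaks up genotypes while preserving allele frequencies. Theorem~\ref{th:asex} shows that no intermediate mutation rate resolves the conflict.

\paragraph{What is not shown?}
The result is asymptotic and its exponents are far from optimized, so it does not conflict with simulations on few genes~\cite{NNSK}. The lower bound assumes a constant mutation rate. It does not treat $N<1/c$, where drift is stronger than the trend at a single gene. We compare separate populations, and do not model the cost of sex or the spread of a gene that controls it.

\paragraph{Conclusions}
In a standard population model on a standard random landscape, recombination reduces the time needed to adapt from $\exp(k^{\Omega(1)})$ to a polynomial. It remains open to find the true exponent of the asexual time, and to extend the separation to epistatic trends and correlated ruggedness.

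\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
In both parts $K_0-1\le z\le2M^2$. Put $y^+=\max(y,-M)$. We split $wQ\psi/\lambda_z$ into the contributions of unmutated and mutated children.

\emph{Unmutated children.} If $y\le z-\alpha$, their contribution is at most
\[
e^{-\sigma(z-y^+)}\psi\le\psi-\sigma(1-2\sigma M^2).
\]
If $y>z-\alpha$ and the age is below $2\tau$, it is at most $e^{\sigma M}(\psi-2\sigma)\le\psi-\sigma$, since $\psi\le5M^{-3}$. In the remaining case the individual is trapped and the contribution is zero.

\emph{Mutated children.} A neighbor with $X<x_*$ has $y=\xi-b$, where $b\ge0$ depends only on $X$. We first bound its weight, at age zero, averaged over the law of $\xi$. If $\xi\le z/2$, then
\[
\psi\le\frac1{z-\xi}\le\frac1z+\frac\xi{z^2}+\frac{2\xi^2}{z^3}.
\]
This range contributes at most $1/z+2/z^3$.

If $\xi>z/2$, then $\psi\le1$ unless $\alpha\le z-y<1$, where $\psi=1/(z-y)$. Allowing for the atom at $M$, this range contributes at most
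\[
e^{-z^2/8}(1+\log(1/\alpha))+e^{-M^2/2}/\alpha=o(z^{-3}),
\]
because $\log M\le(z+1)^2$. So the average weight is at most $(1+3/z^2)/z$.

As a function of $\xi$, the weight has total variation $O(1/\alpha)$. By typicality, replacing the law of $\xi$ by the actual neighbors changes the average over all $k$ neighbors by $O(k^{-1/3}/\alpha)$. A single mutation has probability at most $\theta$. Multiple mutations have probability at most $\theta^2$, and weight at most $1/\alpha$. Also $w/\lambda_z\le e^{\sigma M+\theta}$. By~\eqref{eq:scales}, mutated children contribute at most
\[
\sigma\Bigl(\frac Kz\Bigl(1+\frac3{z^2}\Bigr)+M^{-10}\Bigr).
\]

For admissible $z$, we have $(K/z)(1+3/z^2)\le1-2/(\tilde K^2+5)\le1-1.5M^{-4}$. Adding the two contributions proves (a).

In (b), $\lambda_z=e^{-\sigma\eta}$ and $(K/z)(1+3/z^2)=1+o(1)$. Repeat the calculation with the extra factor $e^{\kappa(X(\text{child})-X)}$. Typicality applies to the two sets of neighbors separately, so by~\eqref{eq:push} the main term is multiplied by at most $1-\delta^2/3$. Multiple mutations still contribute $O(\theta^2/\alpha)$. The total for mutated children is at most $\sigma(1-\delta^2/4)$, which proves (b).
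\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $d_t=Z_{t+1}/\mu_t-1$ if $\mu_t\ge Bn$, and $d_t=0$ otherwise. Given the past, $Z_{t+1}$ is a sum of independent variables in $[0,B]$. Hence the conditional mean of $e^{ad_t}$ is at most $e^{a^2/n}$ for $|a|\le n$. Taking $a=\pm M$ gives $|\sum d_t|\le1+M\ell/n$ w.o.p. Taking $a=\pm\sqrt{nM}$ gives $|d_t|\le2\sqrt{M/n}$ w.o.p. Finally, $|\log(1+d_t)-d_t|\le d_t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:old}]
Every candidate $h$ has $y(h)\ge-2M$. Fix an individual of such a genotype, and let $n_t$ count its descendants by mutation-free births $t$ generations later. It suffices to show that w.o.p.\ the following does not happen: generation $\tau$ of this clone precedes $T_*$, $n_\tau\ge1$, and $\sum_{t\le\tau}n_t<J$.

Before $T_*$, the variable $n_{t+1}$ is conditionally binomial with $N$ trials and mean
\[
\mu_t\in[(1-2\sigma M^2)n_t,\ 2n_t].
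\]
Let $f(x)=(1+x)\log(1+x)$. On $[0,N]$ it is increasing, convex and $M$-Lipschitz. It exceeds its tangent at $\mu$ by at least $(x-\mu)^2/(2(1+\mu+|x-\mu|))$.

A binomial variable with $1/2\le\mu\le N/2$ has variance in $[\mu/2,\mu]$ and third absolute central moment $O(\mu^2)$. By Cauchy--Schwarz, the mean of this excess is at least an absolute constant $a_0>0$. Hence the conditional drift of $f(n_t)$ is at least
\[
a_0\mathbf 1\{1\le n_t\le N/4\}-2\sigma M^3n_t .
\]

Let $d_t$ be $f(n_{t+1})$ minus its conditional mean. With $n',n''$ conditionally independent copies of $n_{t+1}$, symmetrization gives, given the past and for $|a|M\le1$,
\[
\E e^{ad_t}\le\E\cosh(aM(n'-n''))\le\exp(4a^2M^2n_t).
\]
Take $a=-(MJ)^{-1/2}$. W.o.p., as long as $\sum n_t\le J$, every partial sum of the $d_t$ is at least $-5M^{3/2}\sqrt J=-5\tau/\sqrt M$.

Suppose now that the excluded event occurs. Fewer than $\tau/4$ of the times $t\le\tau$ have $n_t>4J/\tau$, and $4J/\tau\le N/4$. Choose $t\in[\tau/2,\tau]$ with $n_t\le4J/\tau$. Then $f(n_t)\le4\tau/M^3$. On the other hand, the drift and martingale bounds give
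\[
f(n_t)\ge a_0\tau/4-2\sigma M^3J-5\tau/\sqrt M=(a_0/4-o(1))\tau .
\]
This is a contradiction.
\end{proof}

\end{document}
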